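# AN INERTIAL SCHEME WITH NON-SUMMABLE TOLERANCES FOR TWO CLASSES OF SPLIT FEASIBILITY PROBLEMS WITH APPLICATION TO COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial gradient-CQ algorithm of Kesornprom and Cholamjiak and its Halpern version, for consistent split feasibility problems and inertial parameters $\theta_n\le\theta<1$. Their theorems require the inertial terms $\varepsilon_n=\theta_n\|x_n-x_{n-1}\|$ to decay sufficiently fast. We remove this requirement for two classes of problems. In Hilbert spaces, if the solution set contains a ball of radius $r$, the fixed bound $\limsup\varepsilon_n<2r(1-\theta)/(1+\theta)$ gives finite length and norm convergence. In finite dimensions, $\varepsilon_n\to0$ suffices for every finite system of convex polynomial constraints with bounded solution set, with no constraint qualification. This includes the $\ell_1$ problem of compressed sensing. In both classes the Halpern version converges strongly under the usual conditions on its weights whenever $\varepsilon_n\to0$. For $\theta>1/2$, examples in $\mathbb R^3$ show that $\varepsilon_n\to0$ does not suffice for general convex constraints.

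**MSC:** 47J25; 65K10; 90C25

**Keywords:** split feasibility problem; inertial technique; CQ algorithm; faithfully convex function; compressed sensing

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$
Byrne [2] solved it by the CQ algorithm
$$x_{n+1}=P_C(x_n-\tau_nA^*(I-P_Q)Ax_n).\tag{1.2}$$
In 2004, Yang [3] replaced $C$ and $Q$ by half-spaces. In 2012, López et al. [4] found a stepsize that avoids $\|A\|$. Kesornprom et al. [5] later inserted a second gradient step.

In 2020, Kesornprom and Cholamjiak [6] added the extrapolation $x_n+\theta_n(x_n-x_{n-1})$, with $0\le\theta_n\le\theta<1$. They proved weak convergence of the resulting scheme, and strong convergence of its Halpern version with weights $\alpha_n$, under the respective conditions
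$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|^2<\infty,\qquad \lim_{n\to\infty}\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|=0.\tag{1.3}$$
The first condition comes from Alvarez and Attouch [7]; see also [8]. Attouch and Cabot [9] gave a weighted form that allows $\theta_n\to1$. In practice (1.3) is enforced by reducing $\theta_n$ according to a rapidly decreasing tolerance.

Other work avoids (1.3) by restricting or changing the inertia. Maulén et al. [10] and Cortild and Peypouquet [11] treat $\lambda$-averaged maps. For constant parameters they need $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$, which is $\theta<1/3$ for a single projection. For the SFP, Shehu and Gibali [12] extrapolate only at every other step, and Okeke et al. [13] use a two-step inertial term.

In this work we keep the algorithms of [6] and allow every $\theta<1$. Writing $\varepsilon_n=\theta_n\|x_n-x_{n-1}\|$, we prove convergence under the following conditions.

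| Consistent problem | Algorithm 3.1 | Halpern version |
|---|---|---|
| (i) arbitrary | $\sum\varepsilon_n^2<\infty$ | $\varepsilon_n^2=o(\alpha_n)$ |
| (ii) $S$ contains a ball of radius $r$ | $\limsup\varepsilon_n<\frac{2(1-\theta)}{1+\theta}r$ | $\varepsilon_n\to0$ |
| (iii) finite dimension, $S$ bounded, piecewise faithful constraints of moderate growth | $\varepsilon_n\to0$ | $\varepsilon_n\to0$ |

Row (i) contains both theorems of [6] and is a refinement of the classical argument. Our main results are rows (ii) and (iii), where the tolerance may decrease arbitrarily slowly and is unrelated to $\alpha_n$. We know of no earlier result of this kind with $\theta$ arbitrarily close to $1$. Section 5 shows that, for $\theta>1/2$, the order of decay in row (i) cannot be improved without an assumption on the problem.

Our energy estimate combines the recursion of [7], the weights of [9], and the classical argument that a Fejér monotone sequence has finite length when its target set has an interior point [14, Chapter 5]. Faithful convexity is due to Rockafellar [15]. Cycles on roots of unity were used by Goujaud et al. [16] in counterexamples for the heavy-ball method.

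## 2. PRELIMINARIES

Throughout, $S\neq\emptyset$, $C=\{c\le0\}$ and $Q=\{q\le0\}$. The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and convex, and their subdifferentials are bounded on bounded sets. These assumptions are also used in [6]. We write $[a]_+=\max\{a,0\}$.

We call a convex function *faithful* if, whenever it vanishes on a nondegenerate segment, it vanishes on the line containing that segment. This is the level-zero part of the notion in [15]. Real-analytic convex functions are faithful, and faithfulness is preserved by composition with a linear map. A maximum of finitely many faithful functions is called *piecewise faithful*.

A convex function $\phi$ has *moderate growth* if, for some $M$,
$$\|\xi\|\le M(1+\|x\|+|\phi(x)|)\quad\text{for all }x\text{ and all }\xi\in\partial\phi(x).\tag{2.1}$$
Lipschitz convex functions satisfy (2.1). In finite dimensions, every subgradient of a finite maximum is a convex combination of subgradients of the active functions. Hence (2.1) passes to finite maxima.

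**Lemma 2.1.** [14] *Let $D$ be a nonempty closed convex set. Then $I-P_D$ is firmly nonexpansive, and for $z\in D$,*
$$\langle x-P_Dx,z-P_Dx\rangle\le0,\qquad \|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2.$$

**Lemma 2.2.** [14] *If $\|x_n-z\|$ converges for every $z\in S$ and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** *Let $\lambda_n\ge0$, $\sum\lambda_n=\infty$, and $F_{n+1}\le\max\{b,F_n-\lambda_n\}$ for all large $n$. Then $F_n\le b$ for all large $n$.*

*Proof.* For large $n$, the inequality $F_n\le b$ persists once it holds. If it never held, we would have $F_n\to-\infty$, which is absurd. ∎

**Lemma 2.4.** *Every convex polynomial $\phi$ on $\mathbb R^N$ has moderate growth.*

*Proof.* Subtracting an affine function does not affect (2.1), so assume $\phi\ge\phi(0)=0$. On $[0,1]$, the polynomial $s\mapsto\phi(sx)$ takes values in $[0,\phi(x)]$. By equivalence of norms on polynomials of bounded degree, $\phi(2x)\le M'\phi(x)$ with $M'$ independent of $x$. For a unit vector $e$,
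$$\langle\nabla\phi(x),e\rangle\le\phi(x+e)\le\tfrac12\phi(2x)+\tfrac12\phi(2e),$$
and (2.1) follows. ∎

The next lemma is our main tool. The length of a step is placed inside the positive part, together with the change of the squared distance.

**Lemma 2.5.** *Let $\{a_n\}$ lie in a Hilbert space. Let $r,\theta_n,T_n\ge0$ with $T_n\ge1+\theta_{n+1}T_{n+1}$. Put*
$$d_n=\|a_n-a_{n-1}\|,\qquad \tilde a_n=a_n+\theta_n(a_n-a_{n-1}),$$
$$B_n=\big[\|\tilde a_n\|^2-\|a_n\|^2+2r\theta_nd_n\big]_+,\qquad E_n=\|a_n\|^2+T_nB_n.$$
*Then*
$$0\le B_n\le\theta_nd_n(2\|a_n\|+\theta_nd_n+2r).\tag{2.2}$$
*If, for some $n$ and some $\Lambda\ge0$,*
$$\|a_{n+1}\|^2+2rd_{n+1}\le\|\tilde a_n\|^2+2r\theta_nd_n-\Lambda,\tag{2.3}$$
*then*
$$E_{n+1}\le E_n-\Lambda-\big(2r-(1+\theta_{n+1})T_{n+1}\theta_{n+1}d_{n+1}\big)d_{n+1}.\tag{2.4}$$

*Proof.* The triangle inequality gives (2.2). Set $\Delta=\|a_{n+1}\|^2-\|a_n\|^2+2rd_{n+1}$. By (2.3), $\Delta\le B_n-\Lambda$. Expanding $\|\tilde a_{n+1}\|^2$ gives
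$$B_{n+1}=\big[\theta_{n+1}\Delta+\theta_{n+1}(1+\theta_{n+1})d_{n+1}^2\big]_+\le\theta_{n+1}B_n+\theta_{n+1}(1+\theta_{n+1})d_{n+1}^2.$$
Multiply by $T_{n+1}$ and add $\|a_{n+1}\|^2\le\|a_n\|^2+B_n-\Lambda-2rd_{n+1}$. Since $1+\theta_{n+1}T_{n+1}\le T_n$, we obtain (2.4). ∎

Unless stated otherwise, we use this lemma with $T_n=T:=1/(1-\theta)$.

## 3. WEAK CONVERGENCE THEOREM

Choose any $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$, and define
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\}.$$
Then $C\subset C_n$ and $Q\subset Q_n$. Let $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, so that $\nabla f_n(x)=A^*(I-P_{Q_n})Ax$.

**Algorithm 3.1.** [6] Given $x_0,x_1\in H_1$, compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=w_n-\tau_n\nabla f_n(w_n),$$
$$y_n'=y_n-\varphi_n\nabla f_n(y_n),\qquad p_n=P_{C_n}y_n',\tag{3.1}$$
and set $x_{n+1}=p_n$. Here $0\le\theta_n\le\theta<1$, $0<\beta_n<1$, $\rho_*:=\inf_n\rho_n(4-\rho_n)>0$, and
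$$\tau_n=\frac{\rho_nf_n(w_n)}{\|\nabla f_n(w_n)\|^2+\beta_n},\qquad \varphi_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\beta_n}.$$

Recall that $\varepsilon_n=\theta_n\|x_n-x_{n-1}\|=\|w_n-x_n\|$.

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *If $\sum\varepsilon_n^2<\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

(ii) *Suppose that $S$ contains a closed ball of radius $r>0$ and*
$$\limsup_{n\to\infty}\varepsilon_n<\frac{2(1-\theta)}{1+\theta}\,r.$$
*Then $\sum\|x_{n+1}-x_n\|<\infty$, and $\{x_n\}$ converges in norm to a point of $S$.*

(iii) *Suppose that $\dim H_1<\infty$, $S$ is bounded, and $c,q$ are piecewise faithful and of moderate growth. If $\varepsilon_n\to0$, then $\{x_n\}$ converges to a point of $S$.*

Since $\varepsilon_n^2\le\theta_n\|x_n-x_{n-1}\|^2$, part (i) contains [6, Theorem 3.2]. The assumption $\beta_n\to0$ made there is not needed.

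For use in Section 4, we prove the next three lemmas for (3.1) followed by the more general update
$$x_{n+1}=\alpha_nu+(1-\alpha_n)p_n,\qquad u\in H_1,\quad\alpha_n\in[0,1),\quad\alpha_n\to0.$$
Put $G_n(x)=f_n(x)^2/(\|\nabla f_n(x)\|^2+\beta_n)$, $\nu=\rho_*/48$, and
$$R_n=\rho_*G_n(w_n)+\rho_*G_n(y_n)+\|p_n-y_n'\|^2.$$

**Lemma 3.3.** (a) *If $S$ contains the closed ball with centre $\bar x$ and radius $r\ge0$, then*
$$\|p_n-\bar x\|^2\le\|w_n-\bar x\|^2-2r\|p_n-w_n\|-R_n.\tag{3.2}$$

(b) *The points $y_n,y_n',p_n$ lie within $\sqrt{R_n/\nu}$ of $w_n$.*

(c) *If $\varepsilon_n+R_n\to0$ along a subsequence, then along it*
$$c(x_n)\le o(1)\|\xi_n\|,\qquad q(Ax_n)\le o(1)\|\zeta_n\|,$$
*and all weak cluster points of that subsequence lie in $S$.*

*Proof.* (a) Let $z\in S$. Lemma 2.1 gives $\langle\nabla f_n(x),x-z\rangle\ge2f_n(x)$. Also $\|y_n-w_n\|^2\le\rho_n^2G_n(w_n)$. Therefore
$$\|y_n-z\|^2\le\|w_n-z\|^2-\rho_n(4-\rho_n)G_n(w_n).$$
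The same computation applies to the step from $y_n$ to $y_n'$. With Lemma 2.1 for $P_{C_n}$, we obtain $\|p_n-z\|^2\le\|w_n-z\|^2-R_n$. Now take $z=\bar x-r(p_n-w_n)/\|p_n-w_n\|$, or $z=\bar x$ if $p_n=w_n$, and expand the squares.

(b) The square of the total length of the three steps is at most
$$3\big(16G_n(w_n)+16G_n(y_n)+\|p_n-y_n'\|^2\big)\le R_n/\nu.$$

(c) Since $\|\nabla f_n\|^2\le2\|A\|^2f_n$ and $\beta_n<1$, the relation $G_n(w_n)\to0$ forces $f_n(w_n)\to0$. As $p_n\in C_n$ and $P_{Q_n}Aw_n\in Q_n$,
$$c(x_n)\le\|\xi_n\|\big(\varepsilon_n+\sqrt{R_n/\nu}\big),\qquad q(Ax_n)\le\|\zeta_n\|\big(\|A\|\varepsilon_n+\sqrt{2f_n(w_n)}\big).$$
Along a weakly convergent subsequence the subgradients are bounded. Weak lower semicontinuity of $c$ and $q$ then places the limit in $S$. ∎

**Lemma 3.4.** *Suppose that $\dim H_1<\infty$, $S$ is bounded, $c,q$ have moderate growth, and $\varepsilon_n\to0$. Then $\{x_n\}$ is bounded.*

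*Proof.* We first show that there are $\kappa,M_0>0$ such that, for large $n$,
$$\|x_n\|\ge M_0\ \Longrightarrow\ R_n\ge\kappa.\tag{3.3}$$
Otherwise $\|x_n\|\to\infty$ and $R_n\to0$ along a subsequence. The convex function $\max\{c,q\circ A\}$ has the nonempty bounded sublevel set $S$. It is therefore at least $\kappa_1\|x\|$ for large $\|x\|$, for some $\kappa_1>0$.

If $c(x_n)\ge\kappa_1\|x_n\|$ along a further subsequence, then (2.1) gives $\|\xi_n\|=O(c(x_n))$. This contradicts Lemma 3.3(c). The case $q(Ax_n)\ge\kappa_1\|x_n\|$ is excluded in the same way, and (3.3) follows.

Fix $z\in S$ and put $\tilde R_n=R_n/2+\|x_{n+1}-p_n\|^2$. When $\alpha_n\le1/2$,
$$\begin{aligned}\|x_{n+1}-z\|^2&=\alpha_n\|u-z\|^2+(1-\alpha_n)\|p_n-z\|^2-\alpha_n(1-\alpha_n)\|u-p_n\|^2\\&\le\|w_n-z\|^2-\tilde R_n+\alpha_n\|u-z\|^2.\end{aligned}$$
Use Lemma 2.5 with $a_n=x_n-z$ and $r=0$. By Lemma 3.3(b), $d_{n+1}\le\varepsilon_n+O(\tilde R_n^{1/2})$.

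Let $n$ be large. If $\|x_n\|\ge M_0$, then $\tilde R_n\ge\kappa/2$. Hence (2.3) holds with $\Lambda=\tilde R_n/2$, and $2T\varepsilon_{n+1}d_{n+1}\le\tilde R_n/2$. By (2.4), $E_{n+1}\le E_n$. If $\|x_n\|<M_0$, then $\|x_{n+1}\|$ is bounded by a constant, and so is $E_{n+1}$, by (2.2). Thus $\{E_n\}$ is bounded. ∎

In case (iii) the set $S$ may have empty interior, and the iterates may oscillate across its affine hull. The next lemma shows that, along the affine hull, they still behave as if $S$ contained a ball.

**Lemma 3.5.** *Suppose that $\dim H_1<\infty$, $c,q$ are piecewise faithful, $\varepsilon_n\to0$, and $\{x_n\}$ is bounded. Then $\operatorname{dist}(x_n,S)\to0$ and $R_n\to0$. Moreover, let $\bar x$ be in the relative interior of $S$, and let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(S-\bar x)$. Then there is $r>0$ such that, for all large $n$,*
$$\|\Pi(p_n-\bar x)\|^2\le\|\Pi(w_n-\bar x)\|^2-2r\|\Pi(p_n-w_n)\|.\tag{3.4}$$

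*Proof.* Put $\delta_n=\operatorname{dist}(x_n,S)$. Apply (3.2) at the point $P_Sw_n$ with radius $0$. Since $w_n-x_n\to0$ and $x_{n+1}-p_n\to0$, we get
$$\delta_{n+1}^2\le\delta_n^2-R_n+o(1).\tag{3.5}$$
Let $\eta>0$. By compactness and Lemma 3.3(c), there is $\kappa>0$ such that $R_n\ge2\kappa$ whenever $n$ is large and $\delta_n\ge\eta$. Thus $\delta_{n+1}^2\le\max\{2\eta^2,\delta_n^2-\kappa\}$ for large $n$. Lemma 2.3 gives $\delta_n\to0$, and (3.5) gives $R_n\to0$. In particular, $w_n,y_n,y_n',p_n$ are all of the form $x_n+o(1)$.

Write $c$ and $q\circ A$ as maxima of finitely many faithful functions, which we call pieces. Every piece $\phi$ is nonpositive on $S$.

Suppose that $\phi(\bar x)=0$ and $0\ne v\in V$. Then $\phi\le0$ on a segment in direction $v$ with midpoint $\bar x$, so convexity forces $\phi=0$ on that segment. By faithfulness, $\phi=0$ on $\bar x+\mathbb Rv$. For any $x$ and $\xi\in\partial\phi(x)$, it follows that
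$$0\ge\phi(x)+\langle\xi,\bar x+sv-x\rangle\quad\text{for all }s\in\mathbb R.$$
Hence $\langle\xi,v\rangle=0$. So all subgradients of such a piece satisfy $\Pi\xi=0$.

Choose $\gamma>0$ such that every other piece satisfies $\phi(\bar x)\le-\gamma$. Let $M>0$ bound the subgradients of all pieces along $\{x_n\}$, and put $r=\gamma/(2M)$.

Each of the steps $w_n\to y_n\to y_n'\to p_n$ has the form $a'=a-\lambda\xi$ with $\lambda\ge0$ and $\xi\in\partial\psi(x_n)$. Here $(\psi,\xi)$ is either $(q\circ A,A^*\zeta_n)$ or $(c,\xi_n)$. If $a'\ne a$, then $\psi(x_n)+\langle\xi,a-x_n\rangle>0$, and so $\psi(x_n)\ge-o(1)$.

Consider such a nonzero step. Write $\xi$ as a convex combination of vectors $\xi^i\in\partial\phi_i(x_n)$, where the $\phi_i$ are pieces of $\psi$ with $\phi_i(x_n)=\psi(x_n)$. If $\phi_i(\bar x)\le-\gamma$, then
$$\langle\xi^i,x_n-\bar x\rangle\ge\phi_i(x_n)-\phi_i(\bar x)\ge\gamma-o(1).$$
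Since $a'-x_n\to0$ and $\|(I-\Pi)(x_n-\bar x)\|\le\delta_n\to0$, for large $n$ we obtain
$$\langle\Pi\xi^i,a'-\bar x\rangle\ge\gamma/2\ge r\|\Pi\xi^i\|.$$
For the remaining pieces, $\Pi\xi^i=0$. Taking the convex combination gives $\langle\Pi\xi,a'-\bar x\rangle\ge r\|\Pi\xi\|$. Therefore
$$\|\Pi(a'-\bar x)\|^2\le\|\Pi(a-\bar x)\|^2-2\lambda\langle\Pi\xi,a'-\bar x\rangle\le\|\Pi(a-\bar x)\|^2-2r\|\Pi(a'-a)\|.$$
Adding over the three steps and using the triangle inequality proves (3.4). ∎

*Proof of Theorem 3.2.* (i) Fix $z\in S$ and use Lemma 2.5 with $a_n=x_n-z$, $r=0$ and $\Lambda=R_n$. With $K=T+2T^2/\nu$, Young's inequality gives
$$2T\varepsilon_{n+1}\big(\varepsilon_n+\sqrt{R_n/\nu}\big)\le\tfrac12R_n+K(\varepsilon_n^2+\varepsilon_{n+1}^2).\tag{3.6}$$
Since $d_{n+1}\le\varepsilon_n+\sqrt{R_n/\nu}$, inequality (2.4) yields
$$E_{n+1}\le E_n-\tfrac12R_n+K(\varepsilon_n^2+\varepsilon_{n+1}^2).$$
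Thus $E_n$ converges, $\{x_n\}$ is bounded, and $R_n\to0$. By (2.2), $B_n\to0$, so $\|x_n-z\|$ converges. Lemmas 3.3(c) and 2.2 complete the proof.

(ii) Let $\bar x$ be the centre of the ball and put $a_n=x_n-\bar x$. We have $d_{n+1}\le\theta_nd_n+\|p_n-w_n\|$. Together with (3.2), this gives (2.3) with $\Lambda=0$. By hypothesis, there is $r'<r$ with $(1+\theta_n)T\varepsilon_n\le2r'$ for large $n$. Hence
$$E_{n+1}\le E_n-2(r-r')d_{n+1}.\tag{3.7}$$
It follows that $\sum d_n<\infty$. So $x_n$ converges in norm and $\varepsilon_n\to0$. Then (3.2) gives $R_n\to0$, and the limit lies in $S$ by Lemma 3.3(c).

(iii) By Lemma 3.4, the sequence is bounded. Take $\bar x,\Pi,r$ from Lemma 3.5 and put $a_n=\Pi(x_n-\bar x)$. As in (ii), inequality (3.4) gives (2.3) with $\Lambda=0$ for large $n$. Since $\theta_nd_n\le\varepsilon_n\to0$, (3.7) holds eventually with $r'=r/2$. Thus $\Pi x_n$ converges. Also $\|(I-\Pi)(x_n-\bar x)\|\le\operatorname{dist}(x_n,S)\to0$. Hence $x_n$ converges to a point of $S$. ∎

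**Remark 3.6.** Part (ii) extends to parameters that approach or exceed $1$. Let $\theta_n,T_n\ge0$ satisfy $T_n\ge1+\theta_{n+1}T_{n+1}$, and suppose that
$$\limsup_{n\to\infty}(1+\theta_n)T_n\varepsilon_n<2r.$$
Then (3.7) still holds, and $\varepsilon_n^2=\theta_n\varepsilon_nd_n\le2rd_n\to0$ for large $n$. So the conclusion of (ii) is unchanged. For Nesterov's bound $\theta_n\le(n-1)/(n+a-1)$ with $a>1$, one may take $T_n=(n+a-1)/(a-1)$. It then suffices that $\limsup n\varepsilon_n<(a-1)r$.

## 4. STRONG CONVERGENCE THEOREM

**Algorithm 4.1.** [6] Given $x_0,x_1,u\in H_1$, compute $p_n$ by (3.1), with the parameters of Algorithm 3.1. Set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)p_n,$$
where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Theorem 4.2.** *The sequence generated by Algorithm 4.1 converges in norm to $P_Su$ in each of the following cases:*

(i) *$\varepsilon_n^2/\alpha_n\to0$;*

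(ii) *$S$ has nonempty interior and $\varepsilon_n\to0$;*

(iii) *$\dim H_1<\infty$, $S$ is bounded, $c,q$ are piecewise faithful and of moderate growth, and $\varepsilon_n\to0$.*

*Proof.* In all cases $\varepsilon_n\to0$. Let $z=P_Su$ and fix $\eta>0$. Choose $\bar x\in S$ with
$$\|\bar x-z\|\le\eta,\qquad 2\|u-z\|\|\bar x-z\|+2\|\bar x-z\|^2<\eta,\tag{4.1}$$
as follows.

- In case (i), take $\bar x=z$, $\Pi=I$, $r=0$ and $R_n'=R_n$.
- In case (ii), take $\bar x$ in the interior of $S$, $\Pi=I$ and $R_n'=R_n$. Let $r>0$ be the radius of a ball in $S$ centred at $\bar x$.
- In case (iii), take $\bar x$ in the relative interior of $S$ and $R_n'=0$. Take $\Pi$ and $r$ from Lemma 3.5, which applies by Lemma 3.4.

Write $\hat x=\Pi(x-\bar x)$. By (3.2) or (3.4), for large $n$,
$$\|\hat p_n\|^2\le\|\hat w_n\|^2-2r\|\hat p_n-\hat w_n\|-R_n'.\tag{4.2}$$
This remains true if $r$ is decreased. We may therefore assume $2r\|\hat u\|+4r^2\le\eta$, which gives
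$$2r\|\hat u-\hat w_n\|\le\eta+\tfrac14\|\hat w_n\|^2.\tag{4.3}$$

Define $\Psi(x)=2\langle\hat u,\hat x\rangle-\frac12\|\hat x\|^2$. This function is concave, continuous and bounded above. For $x\in S$ we have $\hat x=x-\bar x$, and Lemma 2.1 gives
$$\langle u-\bar x,x-\bar x\rangle\le\|u-z\|\|\bar x-z\|+\|\bar x-z\|\|x-\bar x\|.$$
Hence $\Psi<\eta$ on $S$, by (4.1). We claim that, for large $n$,
$$\alpha_n\Psi(p_n)\le\alpha_n\eta+\tfrac14R_n'.\tag{4.4}$$

Suppose that (4.4) fails along a subsequence. Then $\Psi(p_n)>\eta$ along it. In cases (i) and (ii), this makes the subsequence of $\{p_n\}$ bounded, and $R_n\le4\alpha_n\sup\Psi\to0$ along it. In case (iii), the same two facts follow from Lemmas 3.4 and 3.5. By Lemma 3.3(b) and (c), a further subsequence of $\{p_n\}$ converges weakly to some $x^*\in S$. Weak upper semicontinuity gives $\Psi(x^*)\ge\eta$, a contradiction. This proves (4.4).

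Now use Lemma 2.5 with $a_n=\hat x_n$, so that $\tilde a_n=\hat w_n$. From (4.2) and (4.4), for large $n$,
$$\begin{aligned}\|a_{n+1}\|^2&=\alpha_n^2\|\hat u\|^2+(1-\alpha_n)(1-\tfrac{\alpha_n}2)\|\hat p_n\|^2+(1-\alpha_n)\alpha_n\Psi(p_n)\\&\le(1-\alpha_n)\|\hat w_n\|^2-2r(1-\alpha_n)\|\hat p_n-\hat w_n\|-\tfrac12R_n'+2\eta\alpha_n.\end{aligned}$$
The definition of $x_{n+1}$ also gives
$$d_{n+1}\le\theta_nd_n+(1-\alpha_n)\|\hat p_n-\hat w_n\|+\alpha_n\|\hat u-\hat w_n\|.\tag{4.5}$$
Combining these with (4.3), we obtain
$$\|a_{n+1}\|^2+2rd_{n+1}\le\|\hat w_n\|^2+2r\theta_nd_n-\tfrac12R_n'-\alpha_n\big(\tfrac34\|\hat w_n\|^2-3\eta\big).$$

Let $n$ be large, and suppose first that $\|\hat w_n\|^2\ge8\eta$. Then (2.3) holds with $\Lambda=\frac12R_n'+\frac38\alpha_n\|\hat w_n\|^2$. In cases (ii) and (iii) we have $T\varepsilon_{n+1}\le r$, so (2.4) gives
$$E_{n+1}\le E_n-3\eta\alpha_n.$$
In case (i), Lemma 3.3(b), (3.6) and (4.5) give
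$$2T\varepsilon_{n+1}d_{n+1}\le\tfrac12R_n+K(\varepsilon_n^2+\varepsilon_{n+1}^2)+\tfrac18\alpha_n\|\hat w_n\|^2.$$
Here we used that $\varepsilon_{n+1}\to0$ and that $\|\hat u-\hat w_n\|/\|\hat w_n\|^2$ is bounded when $\|\hat w_n\|^2\ge8\eta$. Since $2K\varepsilon_n^2\le\eta\alpha_n$ eventually, (2.4) yields
$$E_{n+1}-K\varepsilon_{n+1}^2\le E_n-K\varepsilon_n^2-\eta\alpha_n.$$

Suppose next that $\|\hat w_n\|^2<8\eta$. Then (4.2) gives $\|a_{n+1}\|^2\le8\eta+o(1)$, and (2.2) gives $E_{n+1}\le9\eta$.

Put $F_n=E_n-K\varepsilon_n^2$ in case (i) and $F_n=E_n$ otherwise. We have shown that
$$F_{n+1}\le\max\{9\eta,\ F_n-\eta\alpha_n\}$$
for large $n$. Lemma 2.3 gives $\limsup\|a_n\|^2\le9\eta$. In every case $(I-\Pi)(x_n-\bar x)\to0$, so $\limsup\|x_n-z\|\le3\sqrt\eta+\eta$. Letting $\eta\to0$ finishes the proof. ∎

In part (iii) of both theorems, boundedness of $S$ and moderate growth serve only to make $\{x_n\}$ bounded.

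## 5. APPLICATION AND EXAMPLES

**Corollary 5.1.** *Suppose that $S\ne\emptyset$, $\varepsilon_n\to0$, and one of the following holds.*

(a) *$H_1,H_2$ are finite-dimensional, $c,q$ are maxima of finitely many convex polynomials, and $S$ is bounded.*

(b) *$A$ is any real matrix, $c(x)=\|x\|_1-t$ and $q(\cdot)=\|\cdot-y\|_2-\varsigma$, where $t>0$ and $\varsigma\ge0$.*

*Then Algorithm 3.1 converges to a point of $S$, and Algorithm 4.1 converges to $P_Su$.*

*Proof.* Case (a) follows from Lemma 2.4 and part (iii) of Theorems 3.2 and 4.2. In case (b), $C$ is bounded, $c$ is a finite maximum of affine functions, and $c,q$ are Lipschitz. The zero set of $q$ contains no nondegenerate segment, so $q$ is faithful. The same theorems apply. ∎

For $\varsigma=0$, case (b) is the signal recovery problem of [6]. The inertia there is limited by $\theta_n\le n^{-1.1}\|x_n-x_{n-1}\|^{-2}$. Corollary 5.1 permits, for instance,
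$$\theta_n=\min\Big\{\theta,\ \frac1{\log(n+1)\,\|x_n-x_{n-1}\|}\Big\}$$
in both algorithms, with $\theta_n=\theta$ when $x_n=x_{n-1}$.

We now examine which assumptions are needed. A *run* means a choice of starting points, of parameters $\theta_n\in[0,\theta]$, and of subgradients. In all examples the gradient steps vanish, so $\rho_n$ and $\beta_n$ are arbitrary.

Identify $\mathbb R^2$ with $\mathbb C$ and put $\omega=e^{i\pi/3}$. Let $g$ be the norm whose unit ball is the hexagon with vertices $\omega^k$. At positive multiples of $\omega^n$, its subgradients are the vectors $\omega^n(1+ib)$ with $|b|\le1/\sqrt3$. For $\vartheta\in(1/2,1)$, define
$$b(\vartheta)=-\sqrt3\,\frac{1-\vartheta}{1+\vartheta},\qquad D(\vartheta)=\frac{2\vartheta-1}{1+\vartheta}.$$
Then $|b(\vartheta)|<1/\sqrt3$, the function $D$ is strictly increasing with values in $(0,1/2)$, and
$$1+\vartheta-\vartheta\bar\omega-\omega=\tfrac{1+\vartheta}2\big(1+ib(\vartheta)\big),\qquad\langle1+ib(\vartheta),\omega\rangle=D(\vartheta).\tag{5.1}$$

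**Example 5.2.** Let $H_1=\mathbb C$, $q\equiv-1$ and $\theta\in(1/2,1)$.

(a) Take $c=g-D(\theta)$, $\theta_n=\theta$ and $\xi_n=\omega^n(1+ib(\theta))$. By (5.1), $x_n=\omega^n$ is a periodic run of Algorithm 3.1, although $S$ is a hexagon with interior. By scaling, some bound proportional to $r$ is needed in Theorem 3.2(ii).

(b) Take $c=g$, $\xi_n=\omega^n(1-i/\sqrt3)$ and $r_n=1/\log(n+n_0)$, with $n_0$ large. The boundary of $C_n$ is the line $\mathbb R\omega^{n+1}$. Hence $x_n=r_n\omega^n$ is a run with
$$\theta_n=\frac{2r_{n+1}-r_n}{r_n+r_{n-1}}\to\frac12.$$
Theorem 3.2(iii) applies to this run, although $\sum\varepsilon_n^p=\infty$ for every $p>0$.

**Theorem 5.3.** *Let $\theta\in(1/2,1)$, $H_1=\mathbb R\times\mathbb C$ and $A(t,s)=t$. There is a Lipschitz convex function $c$, with $C=[0,\infty)\times\{0\}$, for which the following hold after finitely many initial terms of the given sequence are discarded.*

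(a) *Let $q\equiv-1$. Suppose that $0<\bar\varepsilon_n\to0$, $\bar\varepsilon_{n+1}/\bar\varepsilon_n\to1$ and $\sum\bar\varepsilon_n^2=\infty$. Then some run of Algorithm 3.1 satisfies $\varepsilon_n\le\bar\varepsilon_n$ and $\|x_n\|\to\infty$.*

(b) *Let $q(t)=t-3$ and $u=(1,0)$. Suppose that $\alpha_n$ is as in Algorithm 4.1, $\alpha_{n+1}/\alpha_n\to1$, and $\kappa_0>0$. Then some run of Algorithm 4.1 satisfies $\varepsilon_n^2\le\kappa_0\alpha_n$ and does not converge to $P_Su$.*

*Proof.* Fix a compact interval $J\subset(1/2,\theta]$ and an interior point $\theta_*$ of $J$. Put $\delta=D(\theta_*)$, $m=\delta/(1-\delta)$, and
$$c(t,s)=\max_{0\le\sigma\le1}\sigma^m\big(g(s)-\delta\sigma t\big).$$
This function is convex and Lipschitz, and $c\le0$ exactly on $[0,\infty)\times\{0\}$. If $0<g(s)\le t$, the maximum is attained at $\sigma=g(s)/t$.

Consider a point $x_n=(t_n,r_n\omega^n)$ with $0<r_n\le t_n$. For $|b|\le1/\sqrt3$, set
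$$N=\big(-\delta r_n/t_n,\ \omega^n(1+ib)\big).\tag{5.2}$$
The linear function $(r_n/t_n)^m\langle N,\cdot\rangle$ lies below $c$ and agrees with $c$ at $x_n$. It therefore defines a subgradient, for which $C_n=\{x:\langle N,x\rangle\le0\}$.

Let $L=2/(1-\theta)$. In case (a), put $\alpha_n=0$ and $r_n=\bar\varepsilon_n/2$. In case (b), put $r_n^2=\kappa\alpha_n$ with $\kappa=\min\{\kappa_0/4,1/L\}$. In both cases $\sum r_n^2=\infty$. After discarding initial terms and setting $r_0=r_1$, we may assume that $r_n$, $\alpha_n$ and $|r_{n\pm1}/r_n-1|$ are uniformly as small as required below.

Starting from $t_0=t_1=1$, we construct a run $x_n=(t_n,r_n\omega^n)$. Write $\ell_n=t_n-1$ and $v_n=t_n-t_{n-1}$. We maintain
$$\ell_n\ge\sqrt\theta\,\ell_{n-1}\ge0,\qquad-L^2r_n^2\le v_n\le Lr_n^2,\qquad\text{and, in case (b), }\ \ell_n\le L\kappa.\tag{5.3}$$
These bounds give $|v_n|\le r_n$ and $\|x_n-x_{n-1}\|\le2r_n$, so the required bounds on $\varepsilon_n$ hold. In case (b) they also give $Aw_n\le3$. Thus the gradient steps vanish in both cases.

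Assume (5.3) at index $n$, and put $r_n'=r_{n+1}/(1-\alpha_n)$. For $\vartheta\in J$, define real numbers $\lambda,b,t',\Gamma$ by
$$\lambda(1+ib)=(1+\vartheta)r_n-\vartheta r_{n-1}\bar\omega-r_n'\omega,$$
$$t'=t_n+\vartheta v_n+\frac{\lambda\delta r_n}{t_n},\qquad\Gamma=\frac{r_n'}{2r_n}(1+\sqrt3\,b)-\delta\frac{t'}{t_n}.$$
By (5.1), the quantities $\lambda/r_n$, $b$ and $\Gamma$ are uniformly close on $J$ to $(1+\vartheta)/2$, $b(\vartheta)$ and $D(\vartheta)-\delta$, respectively. Hence $r_n/2\le\lambda\le r_n$ and $|b|\le1/\sqrt3$ on $J$, and $\Gamma$ changes sign on $J$. Choose $\theta_n\in J$ with $\Gamma=0$, and use the corresponding $b$ in (5.2).

The point $p=(t',r_n'\omega^{n+1})$ satisfies $w_n-p=\lambda N$ and $\langle N,p\rangle=r_n\Gamma=0$. So $p=P_{C_n}w_n$, and $x_{n+1}$ has the required form. With $k_n=\lambda\delta r_n/t_n\in[\delta r_n^2/(2t_n),\,r_n^2]$, we have
$$\ell_{n+1}=(1-\alpha_n)(\ell_n+\theta_nv_n+k_n),\qquad v_{n+1}=(1-\alpha_n)(\theta_nv_n+k_n)-\alpha_n\ell_n.\tag{5.4}$$

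We check (5.3) at index $n+1$. Since $\theta_nv_n\ge-(\sqrt\theta-\theta)\ell_n$ and $\alpha_n\le(1-\sqrt\theta)^2$,
$$\ell_{n+1}\ge(1-\alpha_n)(1-\sqrt\theta+\theta)\ell_n\ge\sqrt\theta\,\ell_n.$$
Next, $\theta L+1=L-1$ and $\alpha_n\ell_n\le Lr_n^2$. So (5.4) gives
$$-L(L-1)r_n^2\le v_{n+1}\le(L-1)r_n^2.$$
This suffices because $r_{n+1}^2\ge(1-1/L)r_n^2$. Finally, in case (b), $\ell_{n+1}\le(1-\alpha_n)(1+\alpha_n)L\kappa\le L\kappa$. The construction is complete.

In case (a), induction gives $v_{n+1}\ge k_n>0$. Therefore $t_{n+1}^2-t_n^2\ge\delta r_n^2$, and $t_n\to\infty$.

In case (b), we have $P_Su=u$ and $t_n\le2$. Suppose that $\ell_n\to0$. Then (5.4) gives, for large $n$,
$$v_{n+1}\ge\min\{v_n,0\}+\delta r_n^2/8.$$
Since $\sum r_n^2=\infty$, the numbers $v_n$ are eventually nonnegative, and then $t_n\to\infty$. This contradicts $t_n\le2$. ∎

In case (b), the set $S$ is a compact segment and $c,q$ are Lipschitz. Thus piecewise faithfulness cannot be omitted from Theorem 4.2(iii).

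## 6. CONCLUSIONS

For every inertial bound $\theta<1$, the conditions (1.3) can be replaced by $\varepsilon_n\to0$ in two situations. The first is when the solution set has an interior point; there a fixed tolerance is already enough for Algorithm 3.1. The second is when the problem is finite-dimensional, with a bounded solution set and piecewise faithful constraints of moderate growth. For general convex constraints and $\theta>1/2$, Theorem 5.3 shows that a decay condition is unavoidable.

We have not determined the best constant in Theorem 3.2(ii), and our counterexamples do not cover $\theta\le1/2$. The results concern convergence only: we make no claim that larger tolerances give faster convergence.
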